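# A Halving Proof of the Kojima–Yamashita Enclosing Theorem and Its Application to Error Bounds in Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kojima and Yamashita compute an enclosing ellipsoid or elliptic cylinder of prescribed shape by maximizing a concave quadratic function over a convex set in a lifted space. Their main theorem says that, if the maximum is attained, the maximizer gives the center and the maximum value gives the size and solves the associated min-max problem. We prove this theorem, with no additional assumption, from a single inequality between an affine function and a quadratic form. Moving halfway to the maximizer divides one side by 2 and the other by 4, which forces the affine side to be nonpositive. No derivative, expansion along a segment, minimax theorem or compactness is used. Their error bound for sparse relaxations of polynomial optimization problems, which also assumes that a maximizer exists, then follows without chordal graphs or matrix completion.

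## 1 Introduction

A positive semidefinite matrix $M$ determines a family of ellipsoidal sets

$$E(z,\gamma)=\{v\in\mathbb R^m:(v-z)^TM(v-z)\le\gamma\},$$

which are ellipsoids if $M$ is nonsingular and elliptic cylinders otherwise. To enclose a set $F$ in a member of this family, Kojima and Yamashita [6] replace the lifted points $(v,vv^T)$, $v\in F$, by a convex set $\widehat C$ that contains them and consists of pairs $(v,W)$ with $W\succeq vv^T$. They then maximize $\operatorname{Trace}M(W-vv^T)$ over $\widehat C$. Their main theorem [6, Theorem 2.3] states that a maximizer $(\hat z,\widehat W)$ with value $\hat\gamma$ yields an enclosing set $E(\hat z,\hat\gamma)$, and that $\hat\gamma$ is the common value of a min-max problem and a max-min problem.

Two kinds of proof are known for results of this type. The first exchanges min and max by a general theorem. Eldar, Beck and Teboulle [3] do so for balls around an intersection of ellipsoids. Tang, Lasserre and Yang [9] use Sion's theorem [8] for moment relaxations of Archimedean semialgebraic sets, and Lim and McCann [7] use minimax theory for probability measures on a compact set. These arguments rely on compactness, as does Calder's elementary proof of a minimax theorem [1]. The theorem of [6] does not assume it.

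The second kind works out how the objective function changes along a segment. The proof in [6] expands a matrix product, obtains a closed formula for the objective on the segment, and differentiates it at an endpoint. For finite point sets, the corresponding formula is the one for the variance of a mixture. It underlies the Frank–Wolfe method for enclosing balls; see Yıldırım [12] and the recent paper [4, Section 2.3]. One can also compute the gradient of the objective and quote the first-order optimality condition, or follow the inner minimizer along the segment and pass to the limit, as in the saddle point argument of [2, Chapter VI].

Our purpose is to remove these calculations. We eliminate the objective function *before* moving along the segment, and we keep the center fixed. What remains is an inequality whose two sides are homogeneous of degrees one and two about the maximizer, so it suffices to compare degrees.

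The ingredients are not new. The identity (1) below and the statement of Lemma 2.1 are in [6], and both are proved afresh here. The lemma is a first-order optimality condition. Discarding a quadratic term by scaling is familiar from the characterization of the projection onto a convex set, and is an instance of what Tao [10] calls amplification. Our contribution is an arrangement of the proof in which nothing beyond (1) has to be computed. Statement numbers and comparisons refer to the 2009 report [6]; we have not examined the proofs in its journal version.

Section 2 contains the complete proof of the main theorem. In Section 3 we deduce the error bound [6, Theorem 3.1] for sparse relaxations, whose original proof uses two further lemmas and the matrix completion theorem of [5].

## 2 Main results

### 2.1 Notation and symbols

We write $\mathbb S^m$ for the real symmetric $m\times m$ matrices and $\mathbb S^m_+$ for the positive semidefinite ones. Fix $M\in\mathbb S^m_+$, possibly singular. As in [6], points are matrices. For $V,Z\in\mathbb R^{m\times\ell}$ and $W\in\mathbb S^m$, put

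$$\begin{aligned}
\varphi(V,Z)&=\operatorname{Trace}\big((V-Z)^TM(V-Z)\big)\ \ge 0,\\
\hat\varphi(V,W,Z)&=\operatorname{Trace}(MW)-2\operatorname{Trace}(V^TMZ)+\operatorname{Trace}(Z^TMZ),\\
\zeta(V,W)&=\operatorname{Trace}\big(M(W-VV^T)\big),\\
E(Z,\gamma)&=\{V\in\mathbb R^{m\times\ell}:\varphi(V,Z)\le\gamma\}.
\end{aligned}$$

The function $\hat\varphi$ is affine in $(V,W)$. It is obtained from $\varphi$ by replacing the term $\operatorname{Trace}(MVV^T)$ with $\operatorname{Trace}(MW)$, so

$$\hat\varphi(V,W,Z)=\zeta(V,W)+\varphi(V,Z).\tag{1}$$

The lifting set of [6] is

$$\mathbb L=\left\{(V,W):\begin{pmatrix}I_\ell&V^T\\V&W\end{pmatrix}\succeq O\right\}=\{(V,W):W-VV^T\succeq O\}.$$

We have $\zeta\ge0$ on $\mathbb L$, since a product of two positive semidefinite matrices has nonnegative trace.

### 2.2 The enclosing theorem

Let $\widehat C$ be any convex subset of $\mathbb R^{m\times\ell}\times\mathbb S^m$, and consider the problem

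$$\text{maximize}\quad\zeta(V,W)\quad\text{subject to}\quad(V,W)\in\widehat C.\tag{2}$$

**Lemma 2.1.** *If $(\widehat Z,\widehat W)$ solves (2) with value $\hat\gamma$, then $\hat\varphi(V,W,\widehat Z)\le\hat\gamma$ for every $(V,W)\in\widehat C$.*

*Proof:* Since $\zeta\le\hat\gamma$ on $\widehat C$, the identity (1) gives

$$\hat\varphi(V,W,\widehat Z)-\hat\gamma\ \le\ \varphi(V,\widehat Z)\qquad\text{for every }(V,W)\in\widehat C.\tag{3}$$

The left side is affine and vanishes at $(\widehat Z,\widehat W)$, and the right side is a quadratic form in $V-\widehat Z$. Moving $(V,W)$ halfway to $(\widehat Z,\widehat W)$ therefore divides the left side by 2 and the right side by 4, and the point stays in $\widehat C$. If the left side were positive, repeated halving would make it exceed the right side, contrary to (3). ∎

**Theorem 2.2.** *Let $\widehat C$ be convex, and suppose that $(\widehat Z,\widehat W)$ solves (2) with value $\hat\gamma$.*

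*(i) We have*

$$\hat\gamma=\min_{Z\in\mathbb R^{m\times\ell}}\ \sup_{(V,W)\in\widehat C}\hat\varphi(V,W,Z)=\max_{(V,W)\in\widehat C}\ \min_{Z\in\mathbb R^{m\times\ell}}\hat\varphi(V,W,Z).$$

*The outer minimum is attained at $Z=\widehat Z$, where the supremum is a maximum.*

*(ii) If $(V,W)\in\widehat C$ and $\zeta(V,W)\ge0$, then $V\in E(\widehat Z,\hat\gamma)$. In particular, if $\widehat C\subset\mathbb L$, then $V\in E(\widehat Z,\hat\gamma)$ for every $(V,W)\in\widehat C$.*

*Proof:* (i) By (1), $\min_Z\hat\varphi(V,W,Z)=\zeta(V,W)$, attained at $Z=V$. So the max-min value is $\hat\gamma$. For every $Z$, the supremum is at least $\hat\varphi(\widehat Z,\widehat W,Z)\ge\hat\gamma$. For $Z=\widehat Z$ it is at most $\hat\gamma$ by Lemma 2.1.

(ii) By (1) and Lemma 2.1, $\varphi(V,\widehat Z)\le\hat\varphi(V,W,\widehat Z)\le\hat\gamma$. ∎

**Remark 2.3.** Theorem 2.3 of [6] is the case $C^*\subset\widehat C\subset\mathbb L$, where $C^*$ is the convex hull of $\{(V,VV^T):V\in F\}$. In that case (ii) gives $F\subset E(\widehat Z,\hat\gamma)$. The inner supremum in (i) is written as a maximum in [6], but it need not be attained for $Z\ne\widehat Z$. For example, let $M=I_2$, $\ell=1$ and $\widehat C=C^*$, where $F$ is the open unit disc together with the points $(\pm1,0)^T$. Then (2) has a solution with value 1, while the supremum for $Z=(0,1)^T$ equals 4 and is not attained.

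## 3 Error bounds in sparse polynomial optimization

### 3.1 Notation and symbols

Let $f_0,\dots,f_p$ be polynomials in $x\in\mathbb R^n$, and let $\tilde f_0$ be an upper bound for the minimum of $f_0$ subject to $f_k\ge0$ $(k=1,\dots,p)$. All optimal solutions lie in

$$F=\{x\in\mathbb R^n: f_0(x)\le\tilde f_0,\ f_k(x)\ge0\ (k=1,\dots,p)\}.$$

Let $\omega$ be a positive integer and $\Gamma$ a nonempty family of nonempty subsets of $\{1,\dots,n\}$. For $C\in\Gamma$, let $\mathcal G(C)$ be the set of exponents $\alpha\in\mathbb Z^n_+$ supported in $C$ with $1\le\sum_i\alpha_i\le\omega$. Put

$$\mathcal H_1=\bigcup_{C\in\Gamma}\mathcal G(C),\qquad \mathcal J=\bigcup_{C\in\Gamma}\mathcal G(C)\times\mathcal G(C),\qquad \mathcal H=\mathcal H_1\cup\{\alpha+\beta:(\alpha,\beta)\in\mathcal J\}.$$

For $y\in\mathbb R^{\mathcal H}$ write $v(y)=(y_\alpha:\alpha\in\mathcal H_1)$, and for $x\in\mathbb R^n$ write $y(x)=(x^\alpha:\alpha\in\mathcal H)$.

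### 3.2 The error bound

Let $K\subset\mathbb R^{\mathcal H}$ be a convex set containing $y(x)$ for every $x\in F$. Let $M$ be a positive semidefinite matrix indexed by $\mathcal H_1$ whose entries vanish outside $\mathcal J$. Consider the problem

$$\text{maximize}\quad\sum_{(\alpha,\beta)\in\mathcal J}M_{\alpha\beta}\,y_{\alpha+\beta}-v(y)^TMv(y)\quad\text{subject to}\quad y\in K.\tag{4}$$

Problem (17) of [6], built on the sparse relaxation of [11], has this form. There $\Gamma$ consists of the maximal cliques of a chordal graph, and $K$ is defined by a linear inequality and linear matrix inequalities. At $y=y(x)$ these constraints read $f_0(x)\le\tilde f_0$, $f_k(x)uu^T\succeq O$ and $uu^T\succeq O$ for various vectors $u$ of monomials, so they hold for $x\in F$. The next theorem therefore contains [6, Theorem 3.1].

**Theorem 3.1.** *With $K$ and $M$ as above, suppose that $\hat y$ solves (4) with value $\hat\gamma$. Then*

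$$\big(v(y(x))-v(\hat y)\big)^TM\big(v(y(x))-v(\hat y)\big)\le\hat\gamma\qquad\text{for every }x\in F.$$

*Proof:* Let $W(y)$ be the symmetric matrix with entries $y_{\alpha+\beta}$ on $\mathcal J$ and zeros elsewhere. The set $\widehat C=\{(v(y),W(y)):y\in K\}$ is a linear image of $K$, hence convex. The objective function of (4) equals $\zeta(v(y),W(y))$, so $(v(\hat y),W(\hat y))$ solves (2) with $\ell=1$.

If $y=y(x)$ with $x\in F$, then $W(y)-v(y)v(y)^T$ vanishes on $\mathcal J$, while $M$ vanishes outside $\mathcal J$. Thus $\zeta(v(y),W(y))=0$, and Theorem 2.2 (ii) applies. ∎

In [6] the entries outside $\mathcal J$ are chosen so that the lifted point lies in $\mathbb L$, and this is the step that needs chordality and matrix completion. We can fill them with zeros because Theorem 2.2 does not require $\widehat C\subset\mathbb L$.

## 4 Concluding discussion

We have derived the main theorem of [6] from the identity (1) and repeated halving. Compared with [6], the proof omits the matrix expansion, the formula for $\zeta$ on a segment, the derivative at its endpoint, and the gradient calculation for the inner minimization. Compared with the minimax proofs, it needs neither an outside theorem nor compactness. The saving over the shortest direct arguments recalled in Section 1 is smaller. It consists of their one remaining analytic step: the mixture formula, the gradient, or the limit of a moving center.

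The repetition in Lemma 2.1 cannot be replaced by a fixed finite list of step sizes. Take $m=\ell=1$, $M=1$ and $a>1$, and let $\widehat C\subset\mathbb L$ be the segment of points $(1-t)(0,1)+t(a,a^2)$, $0\le t\le1$. On it $\zeta=(1-t)(1+ta^2)$, which exceeds $\zeta(0,1)=1$ exactly when $0<t<1-a^{-2}$. For $a$ close to 1, the point $(0,1)$ thus passes the optimality test at any prescribed finite set of steps, although $a\notin E(0,1)$. Any proof must use optimality against points arbitrarily close to the maximizer, and halving does so with no further calculation.
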